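# Exact mixing rates for the nonparametric discrimination of areal functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a functional random field on $\mathbb Z^N$ must mix for the moving window classifier to be consistent under the bandwidth conditions used for independent data. Younso (2020) proved consistency at the mixing rate $t^{-\theta}$ with $\theta>2N$. We show that, under the same assumptions, the exact condition is $\theta\ge N$. If the law of the curves differentiates every Borel set, the exact condition is $\theta\ge N/2$, and it is $\theta>N/2$ when the local dependence assumption is also removed. These thresholds are special cases of necessary and sufficient conditions on an arbitrary mixing rate.

*Key words and phrases.* Bayes rule, functional data, moving window rule, random field, mixing rate, consistency.

## 1 Introduction

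Curves recorded at the sites of a lattice, such as the spectra attached to the pixels of an image, are seldom independent. It is therefore useful to know how much dependence a classifier designed for independent curves can tolerate. Abraham, Biau and Cadre (2006) proved that the moving window rule is consistent for independent curves under a differentiation assumption and a covering condition on the bandwidth. The role of differentiation for nearest neighbor rules is studied by Cérou and Guyader (2006). Younso (2017, 2018) extended the moving window theory to mixing sequences and mixing fields. Younso (2020) then considered a version of the rule that labels a site from the curves in its vicinity, and so applies when the curve at the site is missing. Theorem 3.1 of that paper gives consistency under a local dependence assumption and the mixing rate $t^{-\theta}$, $\theta>2N$. It is the closest earlier result to ours. The exponent $2N$ also appears in El Machkouri (2011), who obtains asymptotic normality of kernel density estimates under minimal bandwidth conditions. More recently, Bouka (2026) has treated functional nearest neighbor regression with long range dependence, assuming polynomial small ball probabilities and a direct bound on the normalized covariances of ball indicators in place of mixing.

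In this paper we keep the rule, the form of the mixing condition and the bandwidth conditions of Younso (2020), and we find all the mixing rates that guarantee consistency. The answer depends on whether local dependence is controlled, and on whether differentiation is assumed for the regression function only or for all Borel sets. We settle each of the four resulting cases. To our knowledge, neither the thresholds $N$ and $N/2$ nor the matching counterexamples have been obtained before.

The exponent $2N$ arises from bounding a variance by a sum of pairwise covariances. We bound a truncated moment instead, by comparing one observation with a bounded function of all the distant ones. This device comes from proofs of the central limit theorem for random fields (Bolthausen (1982), Dedecker (1998)), and it leads to the exponent $N$. To reach $N/2$, we regard an observation as a vector of a Hilbert space indexed by the center of the window.

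Section 2 describes the rule, and Section 3 contains the assumptions and the two theorems. Section 4 presents the random fields that show optimality. The proofs are collected in Section 5.

## 2 The moving window rule for areal functional data

Let $(\mathcal E,d)$ be a metric space of functions, and let $\{(X_i,Y_i)\}_{i\in\mathbb Z^N}$ be a strictly stationary field with values in $\mathcal E\times\{0,1\}$. Fix a set $\nu\subset\mathbb Z^N\setminus\{0\}$ of $l\ge1$ sites, and put $\nu_i=i+\nu$ and $X_{(i)}=(X_{i+v})_{v\in\nu}$. We equip $\mathcal E^l$ with a product metric $\rho$ and write $B_{x,b}$ for the closed ball with center $x$ and radius $b$. Let $\mu$ be the law of $X_{(0)}$, and let $\eta(x)=\mathbb P\{Y_0=1\mid X_{(0)}=x\}$. The risk of a fixed classifier $g$ is $L(g)=\mathbb P\{g(X_{(0)})\ne Y_0\}$. Its minimum $L^*$ is attained by $g^*=\mathbb 1_{\{\eta>1/2\}}$.

For a multi-index $\mathbf n\in(\mathbb N^*)^N$, let $\mathcal I_{\mathbf n}$ be the rectangle of sites with corners $(1,\dots,1)$ and $\mathbf n$, and let $\hat{\mathbf n}$ be its cardinality. The notation $\mathbf n\to\infty$ means that all coordinates tend to infinity. The field is observed on a set $\mathcal S_{\mathbf n}\subset\mathcal I_{\mathbf n}$ that omits a bounded number of sites. The training sites form the set $\mathcal J_{\mathbf n}=\{i\in\mathcal S_{\mathbf n}:\nu_i\subset\mathcal S_{\mathbf n}\}$, whose cardinality $\bar n$ satisfies $\bar n/\hat{\mathbf n}\to1$. Given a bandwidth $b=b(\mathbf n)>0$, the rule is

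$$
g_{\mathbf n}(x)=\begin{cases}1&\text{if }\displaystyle\sum_{i\in\mathcal J_{\mathbf n}}(2Y_i-1)\mathbb 1_{\{X_{(i)}\in B_{x,b}\}}>0,\\ 0&\text{otherwise.}\end{cases}\tag{2.1}
$$

We put $L_{\mathbf n}=L(g_{\mathbf n})$. This is the conditional error on an independent copy of $(X_{(0)},Y_0)$, which is the quantity bounded in the proof of Younso (2020). The rule is *consistent* if $\mathbb EL_{\mathbf n}\to L^*$ as $\mathbf n\to\infty$.

## 3 Assumptions and main results

For two $\sigma$-fields, let $\alpha(\mathcal A,\mathcal A')$ be the supremum of $|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|$ over $A\in\mathcal A$ and $A'\in\mathcal A'$. Write $\mathcal B(E)=\sigma((X_i,Y_i):i\in E)$. Let $\varphi:[0,\infty)\to[0,\infty)$ be nonincreasing and tend to zero. We say that the field has *mixing rate* $\varphi$ if, for some constant $C$ and all disjoint finite sets $E,E'\subset\mathbb Z^N$,

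$$
\alpha(\mathcal B(E),\mathcal B(E'))\le C\min\{\operatorname{card}E,\operatorname{card}E'\}\,\varphi(\operatorname{dist}(E,E')).\tag{3.1}
$$

This is the mixing condition of Younso (2020). We measure lattice distances with the maximum norm $|\cdot|$. Our conditions on $\varphi$ are unchanged when $\varphi(t)$ is replaced by $\varphi(ct)$, $c>0$, so both theorems also hold for the Euclidean distance.

**Assumption 1.** There are totally bounded Borel sets $\mathcal F_1\subset\mathcal F_2\subset\cdots$ in $\mathcal E^l$ whose union has $\mu$-measure one.

**Assumption 2.** There is a constant $C$ such that, for all $x$, all $b>0$ and all sites with $\nu_i\cap\nu_j=\emptyset$,
$$\mathbb P\{X_{(i)}\in B_{x,b},\,X_{(j)}\in B_{x,b}\}\le C\mu(B_{x,b})^2 .$$

**Assumption 3.** As $b\to0$, $\mu(B_{x,b})^{-1}\int_{B_{x,b}}\eta\,d\mu\to\eta(x)$ in $\mu$-measure.

**Assumption 4.** For every Borel set $A$, as $b\to0$, $\mu(A\cap B_{x,b})/\mu(B_{x,b})\to\mathbb 1_A(x)$ in $\mu$-measure.

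**Remark 3.1.** Assumptions 1–3 are those of Younso (2020). There, Assumption 2 is required with every exponent $1+\varepsilon$, $0<\varepsilon\le1$, which amounts to the exponent $2$. Assumption 4 concerns $\mu$ alone, and it implies Assumption 3 because $\eta$ is a uniform limit of simple functions. It holds for every law on a finite-dimensional normed space or on a separable ultrametric space. It also holds for Gaussian laws on a Hilbert space when the ratios of consecutive covariance eigenvalues stay below some $q<1$ (Preiss and Tišer (1982)).

Let $\mathcal N_k(\varepsilon)$ be the least number of open balls of radius $\varepsilon$ that cover $\mathcal F_k$. We call the bandwidth *admissible* if

$$
b\to0\quad\text{and}\quad \mathcal N_k(b/2)/\hat{\mathbf n}\to0\ \text{ for every }k,\qquad\text{as }\mathbf n\to\infty.\tag{3.2}
$$

Under Assumption 1, $\mu$ is carried by a closed separable set, over which all integrals are taken. In particular $L^2(\mu)$ is separable, and $\mu(B_{x,b})>0$ for $\mu$-almost all $x$. Define

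$$
\omega_b(z)=\int\frac{\mathbb 1_{\{z\in B_{x,b}\}}}{\mu(B_{x,b})}\,\mu(dx).
$$

We need three lemmas, of which the first two are known.

**Lemma 3.1** (Dehling and Philipp (1982)). *There is a universal constant $c_0$ such that bounded random elements $U,V$ of a separable Hilbert space satisfy*
$$|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le c_0\,\alpha(\sigma(U),\sigma(V))\,\operatorname{ess\,sup}\|U\|\,\operatorname{ess\,sup}\|V\|.$$

**Lemma 3.2** (Last and Penrose (2011), Theorem 1.1). *Let $\Pi$ be a Poisson process with finite intensity measure $\iota$. For a bounded measurable functional $F$, put $D_yF(\Pi)=F(\Pi+\delta_y)-F(\Pi)$ and $F_j(y_1,\dots,y_j)=\mathbb ED_{y_1}\cdots D_{y_j}F(\Pi)$. Then, for two such functionals,*
$$\operatorname{cov}(F(\Pi),F'(\Pi))=\sum_{j\ge1}\frac1{j!}\langle F_j,F'_j\rangle_{L^2(\iota^j)}.$$

**Lemma 3.3.** *Suppose that Assumption 1 holds.*

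(i) *If $b$ is admissible, then $\mu\{x:\bar n\mu(B_{x,b})<\lambda\}\to0$ for every $\lambda>0$.*

(ii) *If Assumption 4 holds and $b_j\to0$, then $\sup_j\int_{\{\omega_{b_j}>K\}}\omega_{b_j}\,d\mu\to0$ as $K\to\infty$.*

Part (ii) replaces the covering lemma that bounds $\omega_b$ in finite dimension (Devroye and Wagner (1980)). Our results concern the following four cases.

| Case | Assumptions | Condition on $\varphi$ | For $\varphi(t)\asymp t^{-\theta}$ |
|---|---|---|---|
| (a) | 1, 2, 3 | $\varphi(t)=O(t^{-N})$ | $\theta\ge N$ |
| (b) | 1, 2, 4 | $\varphi(t)=O(t^{-N/2})$ | $\theta\ge N/2$ |
| (c) | 1, 4 | $\sum_{t\ge1}t^{N/2-1}\varphi(t)<\infty$ | $\theta>N/2$ |
| (d) | 1, 3 | $\varphi(t)=0$ for large $t$ | no $\theta$ |

**Theorem 3.1 (Consistency).** *In each of the cases* (a)–(d), *suppose that the field satisfies the listed assumptions and has a mixing rate $\varphi$ that satisfies the listed condition. Then, for every admissible bandwidth,*
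$$\mathbb EL_{\mathbf n}\longrightarrow L^*\quad\text{as }\mathbf n\to\infty.$$

**Theorem 3.2 (Optimality).** *Let $N\ge1$. In each of the cases* (a)–(d), *suppose that $\varphi$ violates the listed condition. Then there exist a compact set $\mathcal E\subset C[0,1]$ with the uniform metric, a one-site vicinity $\nu$, a strictly stationary field with mixing rate $\varphi$ that satisfies the listed assumptions, and an admissible bandwidth, such that*
$$\limsup_{\mathbf n\to\infty}\mathbb EL_{\mathbf n}>L^*.$$

Case (a) contains Theorem 3.1 of Younso (2020) and halves its exponent. Case (d) shows that no polynomial or geometric rate allows Assumption 2 to be simply deleted from that theorem. Under Assumption 4, on the other hand, deleting it costs only the endpoint $\theta=N/2$. Optimality refers throughout to the class of fields defined by (3.1).

**Remark 3.2.** If Assumption 2 is known for only one exponent $1+\varepsilon$, $0<\varepsilon\le1$, then case (a) of Theorem 3.1 holds with $\varphi(t)=O(t^{-N/\varepsilon})$. We prove it in this form. The argument of Younso (2020) uses $\theta>N+N/\varepsilon$.

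**Remark 3.3.** Differentiation assumptions can be avoided by changing the windows. Take countable Borel partitions of $\mathcal E^l$ whose mesh tends to zero, and such that each $\mathcal F_k$ meets $o(\hat{\mathbf n})$ cells. In (2.1), replace $B_{x,b}$ by the cell containing $x$. The analogue of $\omega_b$ is then at most one, and Lemma 3.3(i) has the same proof. Cell averages converge in $L^1(\mu)$, because bounded Lipschitz functions are dense. The proof of case (c) therefore shows that this rule is consistent under Assumption 1 and $\sum t^{N/2-1}\varphi(t)<\infty$ alone.

## 4 Two extremal models

We now describe the fields used for Theorem 3.2. Here $\varphi$ violates the relevant condition, so it is positive everywhere. Write $\Lambda_n=\{1,\dots,n\}^N$. Each model is a stationary field $(Z_i,Y_i)$ in which $Z_i$ will play the role of $X_{(i)}$. Both superpose independent fields of rapidly increasing range, a standard method for building mixing examples (see, for instance, Bradley (2011)).

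### A tree model for cases (a) and (d)

In this model a typical window is dominated by one atom, as in the counterexamples to differentiation that go back to Preiss (see Cérou and Guyader (2006)). The atoms are rare enough for their labels to be strongly dependent at little cost in (3.1).

Put $M_0=n_0=1$. Given $M_{k-1}$ and $n_{k-1}$, we choose integers $n_k\ge r_k>n_{k-1}$. In case (a) we take $n_k=r_k$ and $\kappa_k=1$. In case (d) we take $\kappa_k=n_k^{-N}$. We require

$$
\pi_k:=\frac{k^2M_{k-1}}{r_k^N}\le1,\qquad
h_k:=\pi_k\big[1-(1-\kappa_k)^{(2r_k+1)^N}\big]\le4^{-k}\min\{n_{k-1}^{-N},\varphi(2r_k)\}.\tag{4.1}
$$

In case (a) this is possible because $\limsup_r r^N\varphi(2r)=\infty$. In case (d) we first choose $r_k$ and then take $n_k$ large. Set $m_k=2\lceil n_k^N/(kM_{k-1})\rceil$ and $M_k=m_kM_{k-1}$. Since $n_k^N\ge k^2M_{k-1}$,

$$
2n_k^N/k\le M_k\le4n_k^N/k.\tag{4.2}
$$

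Consider the rooted tree in which each vertex of depth $k-1$ has $m_k$ children, joined to it by edges of length $3\cdot4^{-k}$. Its vertices and ends form a compact space under the path metric. For an end $x$, let $x|_k$ be its ancestor of depth $k$.

For $u\in\mathbb Z^N$ and $k\ge1$, take the following mutually independent variables:

- a uniformly distributed end $\zeta_u$;
- a variable $R_{k,u}$, uniform on $[0,1]$;
- a Bernoulli($\pi_k$) variable $\beta_{k,u}$;
- Bernoulli($2/3$) variables $\xi_{k,u}$ and $\xi_{0,u}$.

Let $c_k(i)$ be the site that minimizes $R_{k,u}$ over $|u-i|\le r_k$. Call $i$ *$k$-marked* if $\beta_{k,i}=1$ and $R_{k,c_k(i)}\le\kappa_k$. This event has probability $h_k$, so almost surely each site has finitely many marks. Define

$$
(Z_i,Y_i)=\begin{cases}(\zeta_i,\ \xi_{0,i})&\text{if $i$ has no mark},\\ (\zeta_i|_{k-1},\ \xi_{k,c_k(i)})&\text{if the largest mark of $i$ is $k$.}\end{cases}\tag{4.3}
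$$

### A cluster model for cases (b) and (c)

In this model values are repeated over thinly spread clusters of sites, which leaves many windows empty.

A *pattern* in $\Lambda_n$ is a random pair of sets $S\subset Q\subset\Lambda_n$ with $s:=\mathbb E\operatorname{card}S>0$. Given a pattern and an integer $m\ge1$, consider a Poisson process on the quadruples $(v,Q_0,S_0,a)$, where $v\in\mathbb Z^N$ and $a\in\{1,\dots,m\}$, with intensity
$$\mathbb P\{Q=Q_0,S=S_0\}/(sm).$$
Such a point has *color* $a$ and *covers* the sites of $v+S_0$. The number of points covering a given site is Poisson with mean one. If exactly one point covers $i$, let $\Xi_i$ be its color, and otherwise let $\Xi_i=0$. The *color field* $(\Xi_i)$ is stationary, and $\mathbb P\{\Xi_i=a\}=1/(em)$ for $1\le a\le m$. The mean number of points covering both $i$ and $i+z$ is
$$\tau(z)=s^{-1}\,\mathbb E\operatorname{card}\{u\in S:u+z\in S\}.$$

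Put $\varrho(A)=\mathbb P\{A\subset S\mid Q\}$. We call the pattern *$(\Gamma,\delta)$-diffuse* if, for each value of $Q$, there is a symmetric function $q\ge0$ on $Q\times Q$ such that, for all nonempty $A\subset Q$,

$$\varrho(A\cup\{i\})\le\Gamma\varrho(A)\max_{u\in A}q(i,u)\qquad(i\in Q\setminus A),\tag{4.4}$$

$$\varrho(A)\le\Gamma\,\mathbb P\{S=A\mid Q\},\tag{4.5}$$

$$\sum_{u\in Q,\ |u-i|\ge t}q(i,u)^2\le\delta^2\varphi(t)^2\qquad(i\in Q,\ t\ge1).\tag{4.6}$$

**Lemma 4.1.** *For a $(\Gamma,\delta)$-diffuse pattern, any $m$, and disjoint finite sets $E,E'$,*
$$\alpha\big(\sigma(\Xi_i:i\in E),\sigma(\Xi_i:i\in E')\big)\le\Gamma^2\delta\operatorname{card}(E)\,\varphi(\operatorname{dist}(E,E')).$$

**Lemma 4.2.** *Let $s_0,r$ be positive integers and let $\varepsilon>0$. If $\varphi$ violates the condition of case* (b) *or of case* (c), *then for some $n>r$ there is a $(\Gamma,\delta)$-diffuse pattern in $\Lambda_n$ with $s\ge s_0$ and $\Gamma^2\delta\le\varepsilon$. In case* (b) *it can be chosen so that, in addition,*
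$$\tau(z)=0\ \text{ for }0<|z|\le r,\qquad \tau(z)\le2^Ns/n^N\ \text{ for all }z\ne0.\tag{4.7}$$

To build the model, put $M_0=n_0=1$. At step $k$, apply Lemma 4.2 with $s_0=kM_{k-1}$, $r=n_{k-1}$ and $\varepsilon=2^{-k}$, and denote the resulting quantities by $n_k,s_k,\tau_k$. Set $m_k=\lceil2^{N+1}n_k^N/s_k\rceil$ and $M_k=(m_k+1)M_{k-1}$. Since $s_k\le n_k^N$,

$$
m_k+1\le2^{N+2}n_k^N/s_k,\qquad M_k\le2^{N+2}n_k^N/k.\tag{4.8}
$$

Let $\Xi^1,\Xi^2,\dots$ be independent color fields with these parameters, and define

$$
Z_i=(\Xi_i^k)_{k\ge1},\qquad Y_i=1.\tag{4.9}
$$

The state space is the compact product $\prod_k\{0,\dots,m_k\}$, with $d(x,y)=4^{-\min\{k:\,x_k\ne y_k\}}$ for $x\neq y$.

## 5 Proofs

**Proof of Lemma 3.3.** (i) Cover $\mathcal F_k$ by $\mathcal N_k(b/2)$ open balls of radius $b/2$. If one of them contains a point $x$ with $\bar n\mu(B_{x,b})<\lambda$, then it lies in $B_{x,b}$ and has mass less than $\lambda/\bar n$. Hence
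$$\mu\{x:\bar n\mu(B_{x,b})<\lambda\}\le\lambda\mathcal N_k(b/2)/\bar n+\mu(\mathcal F_k^c).$$
Let $\mathbf n\to\infty$ and then $k\to\infty$.

(ii) By Fubini's theorem, Assumption 4 and bounded convergence, every Borel set $A$ satisfies
$$\int_A\omega_{b_j}\,d\mu=\int\frac{\mu(A\cap B_{x,b_j})}{\mu(B_{x,b_j})}\,\mu(dx)\longrightarrow\mu(A).$$
By the Vitali–Hahn–Saks theorem, the measures $\omega_{b_j}d\mu$ are uniformly absolutely continuous with respect to $\mu$. They have total mass one, so $\mu\{\omega_{b_j}>K\}\le1/K$, and the claim follows. □

**Proof of Theorem 3.1.** It suffices to argue along an arbitrary sequence of multi-indices tending to infinity. Fix $K,\lambda\ge1$. The constants $C$ below do not depend on $\mathbf n$, $K$ or $\lambda$, and sums over sites are restricted to $\mathcal J_{\mathbf n}$.

*Reduction to a truncated moment.* Put $p(x)=\mu(B_{x,b})$, $G=\{x:\bar np(x)\ge\lambda\}$, $f=2\eta-1$ and
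$$f_{\mathbf n}(x)=\frac1{\bar np(x)}\sum_i(2Y_i-1)\mathbb 1_{\{X_{(i)}\in B_{x,b}\}}.$$
Since $g_{\mathbf n}=\mathbb 1_{\{f_{\mathbf n}>0\}}$ and $g^*=\mathbb 1_{\{f>0\}}$,
$$0\le L_{\mathbf n}-L^*=\int|f|\mathbb 1_{\{g_{\mathbf n}\ne g^*\}}\,d\mu\le\int\min\{1,|f_{\mathbf n}-f|\}\,d\mu.$$

Let $W=\mathcal E^l$ in cases (a) and (d), and let $W=\{\omega_b\le K\}$ in cases (b) and (c). Define the following functions of $x$:
$$I_i=\mathbb 1_{\{X_{(i)}\in B_{x,b}\cap W\}},\qquad V_i=(2Y_i-1)I_i,\qquad U_i=V_i-\mathbb EV_i,$$
$$T=\frac1{\bar np}\sum_jU_j,\qquad T_{i,t}=\frac1{\bar np}\sum_{|j-i|\ge t}U_j.$$
Then $\mathbb EI_i\le p$ and $|U_i|\le I_i+p$. By Fubini's theorem,
$$\mathbb E\int|f_{\mathbf n}-\mathbb Ef_{\mathbf n}-T|\,d\mu\le2\int_{W^c}\omega_b\,d\mu.$$

Let $\chi(u)=\max\{-1,\min\{1,u\}\}$. This function is 1-Lipschitz, and $\min\{1,|u|\}^2\le u\chi(u)$. The Cauchy–Schwarz inequality gives

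$$
\mathbb EL_{\mathbf n}-L^*\le\int|\mathbb Ef_{\mathbf n}-f|\,d\mu+\mu(G^c)+2\int_{W^c}\omega_b\,d\mu+\Delta^{1/2},\tag{5.1}
$$

where
$$\Delta=\mathbb E\int_GT\chi(T)\,d\mu=\frac1{\bar n}\sum_i\Delta_i,\qquad\Delta_i=\mathbb E\int_G\frac{U_i\chi(T)}p\,d\mu.$$
The first term in (5.1) tends to zero by Assumption 3, which holds in all four cases, and bounded convergence. The second tends to zero by Lemma 3.3(i). The third vanishes in cases (a) and (d). In cases (b) and (c) it is uniformly small for large $K$, by Lemma 3.3(ii). We will show that, for large $\mathbf n$,

$$
\Delta\le CK\lambda^{-1/4}.\tag{5.2}
$$

The theorem then follows on letting $\mathbf n$, $\lambda$ and $K$ tend to infinity, in this order.

Two observations will be used. First, let $r_\nu=\max_{v\in\nu}|v|$, and apply (3.1) with $E=\nu_i\cup\{i\}$. The $\alpha$-coefficient between $(X_{(i)},Y_i)$ and the whole family $\{(X_{(j)},Y_j):j\in\mathcal J_{\mathbf n},\,|j-i|\ge t\}$ is then at most
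$$\bar\alpha(t):=\begin{cases}C\varphi(t/2)&\text{if }t\ge4r_\nu,\\1&\text{otherwise.}\end{cases}$$
Second, in cases (b) and (c),

$$
\|V_i/\sqrt p\|_{L^2(\mu)}^2=\int\frac{I_i}p\,d\mu=\omega_b(X_{(i)})\mathbb 1_{\{X_{(i)}\in W\}}\le K.\tag{5.3}
$$

*Cases* (a) *and* (b). Let Assumption 2 hold with exponent $1+\varepsilon$, as in Remark 3.2, where $\varepsilon=1$ in case (b). For $x\in G$, define $t$ by
$$t^N=\bar n\,p(x)^{1-\varepsilon}\lambda^{-1/2}.$$
Then $t\to\infty$ uniformly on $G$. We have $\mathbb E|U_iU_j|\le\mathbb EI_iI_j+3p^2$. This is at most $4p$ for the at most $l^2$ sites $j$ with $\nu_i\cap\nu_j\neq\emptyset$, and at most $Cp^{1+\varepsilon}$ for the other sites. Hence, on $G$ and for large $\mathbf n$,

$$
\frac{\mathbb E|U_i\{\chi(T)-\chi(T_{i,t})\}|}p\le\sum_{|j-i|<t}\frac{\mathbb E|U_iU_j|}{\bar np^2}\le C\Big(\frac1{\bar np}+\frac{t^Np^{\varepsilon-1}}{\bar n}\Big)\le C\lambda^{-1/2}.\tag{5.4}
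$$

In case (a), apply Lemma 3.1 to the real variables $V_i(x)$ and $\chi(T_{i,t}(x))$. On $G$ this gives
$$\frac{|\mathbb EU_i\chi(T_{i,t})|}p\le\frac{Ct^{-N/\varepsilon}}p=C\big(\bar np\lambda^{-1/2}\big)^{-1/\varepsilon}\le C\lambda^{-1/2}.$$

In case (b), $t$ does not depend on $x$. Apply Lemma 3.1 in $L^2(\mu)$ to $V_i/\sqrt p$ and $\mathbb 1_G\chi(T_{i,t})/\sqrt p$. The squared norm of the second vector is at most $\bar n/\lambda$. By (5.3),
$$\Big|\mathbb E\int_G\frac{U_i\chi(T_{i,t})}p\,d\mu\Big|\le Ct^{-N/2}(K\bar n/\lambda)^{1/2}=CK^{1/2}\lambda^{-1/4}.$$
Together with (5.4), these bounds prove (5.2) in both cases.

*Case* (c). Put $t_0=0$ and $t_k=2^k$ for $k\ge1$, and let $H_k=\chi(T_{i,t_k})-\chi(T_{i,t_{k+1}})$. Then $\chi(T)=\sum_{k\ge0}H_k$, and the sum has finitely many nonzero terms. On $G$,
$$H_k^2\le2|H_k|\le\frac2\lambda\sum_{|j-i|<2^{k+1}}(I_j+p).$$
By (5.3), we obtain the almost sure bound
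$$\|\mathbb 1_GH_k/\sqrt p\|_{L^2(\mu)}^2\le\frac2\lambda\,2^{(k+2)N}(K+1).$$
The function $H_k$ involves only the pairs $(X_{(j)},Y_j)$ with $|j-i|\ge t_k$. Applying Lemma 3.1 to $V_i/\sqrt p$ and $\mathbb 1_GH_k/\sqrt p$ for each $k$, we get
$$|\Delta_i|\le CK\lambda^{-1/2}\sum_{k\ge0}2^{kN/2}\bar\alpha(t_k).$$
Since $\varphi$ is monotone, this series converges exactly when $\sum t^{N/2-1}\varphi(t)$ does. This proves (5.2).

*Case* (d). The variables $U_i$ and $U_j$ are independent when $|i-j|$ exceeds a fixed number, and $\mathbb EU_i^2\le p$. Hence $\mathbb E\,T\chi(T)\le\mathbb ET^2\le C/(\bar np)\le C/\lambda$ on $G$. □

**Proof of Lemma 4.1.** Put $t=\operatorname{dist}(E,E')$ and $\vartheta=\Gamma^2\delta\operatorname{card}(E)\varphi(t)$.

We first consider a single pattern, conditionally on $Q$. Let $A=S\cap E$ and $A'=S\cap E'$. For $u\in E'\cap Q$, put $w(u)=\sum_{i\in E\cap Q}q(i,u)$, and extend $w$ additively to subsets. Minkowski's inequality and (4.6) give
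$$\|w\|^2:=\sum_{u\in E'\cap Q}w(u)^2\le\big(\delta\operatorname{card}(E)\varphi(t)\big)^2.$$

Let $A_0$ be a nonempty possible value of $A$. By (4.5), $\mathbb P\{A=A_0\}\ge\mathbb P\{S=A_0\}\ge\varrho(A_0)/\Gamma$. By (4.4), $\mathbb P\{u\in A'\mid A=A_0\}\le\Gamma^2w(u)$, and therefore
$$\mathbb E[w(A')\mid A=A_0]\le\Gamma^2\|w\|^2.$$
For a nonempty possible value $A_0'$ of $A'$, the same reasoning and a union bound over $i\in E\cap Q$ give
$$\mathbb P\{A\ne\emptyset\mid A'=A'_0\}\le\Gamma^2w(A'_0).$$
In particular, $w(A')>0$ almost surely when both $A$ and $A'$ are nonempty. If $f(\emptyset)=f'(\emptyset)=0$, the Cauchy–Schwarz inequality now yields

$$
\begin{aligned}|\mathbb Ef(A)f'(A')|^2&\le\mathbb E\big[f(A)^2w(A')\big]\;\mathbb E\Big[\frac{f'(A')^2}{w(A')};\ A\ne\emptyset,\ A'\neq\emptyset\Big]\\&\le\vartheta^2\,\mathbb Ef(A)^2\,\mathbb Ef'(A')^2.\end{aligned}\tag{5.5}
$$

The same bound holds when $E$ and $E'$ are translated by a common vector.

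Now restrict the Poisson process to the finite set of quadruples of positive intensity for which $v+\Lambda_n$ meets $E\cup E'$. Let $\iota$ be its intensity. Let $\mathcal H\subset L^2(\iota)$ consist of the functions of $(v,Q_0,a,(v+S_0)\cap E)$ that vanish when the last argument is empty. Define $\mathcal H'$ in the same way from $E'$. Apply (5.5) for each $(v,Q_0,a)$, and sum using the Cauchy–Schwarz inequality. This shows that the orthogonal projections $P,P'$ on these two spaces satisfy $\|PP'\|\le\min\{\vartheta,1\}$.

Let $F$ and $F'$ be indicators of events determined by $(\Xi_i)_{i\in E}$ and $(\Xi_i)_{i\in E'}$, respectively. An added Poisson point affects $F$ only through its color and the sites of $E$ that it covers. It has no effect if it covers none. Thus the kernels of Lemma 3.2 satisfy $F_j\in\mathcal H^{\otimes j}$, and likewise $F'_j\in\mathcal H'^{\otimes j}$. Since $\|(PP')^{\otimes j}\|=\|PP'\|^j\le\vartheta$,
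$$|\operatorname{cov}(F,F')|\le\vartheta\sum_{j\ge1}\frac{\|F_j\|\,\|F'_j\|}{j!}\le\vartheta\,(\operatorname{var}F\operatorname{var}F')^{1/2}\le\vartheta.\qquad\square$$

**Proof of Lemma 4.2.** We use the inequality $1-y\ge4^{-y}$ for $0\le y\le1/2$.

*Case* (b). Let $J$ be an integer with $q_0:=s_0/J^N\le1/2$, and put $n=2rJ$. Form $Q$ by drawing, independently, one uniform site from each cube $2ry+\Lambda_r$, $y\in\{0,\dots,J-1\}^N$. Form $S$ by keeping each site of $Q$ independently with probability $q_0$. Then $s=s_0$ and $\varrho(A)=q_0^{\operatorname{card}A}$, so (4.4) and (4.5) hold with $q\equiv q_0$ and $\Gamma=4^{s_0}$.

The sum in (4.6) is at most $s_0^2J^{-N}$, and it vanishes for $t>n$. We may therefore take
$$\delta=\frac{s_0}{J^{N/2}\varphi(2rJ)}.$$
This tends to zero along a sequence of values of $J$, because $t^{N/2}\varphi(t)$ is unbounded and $\varphi$ is monotone.

Distinct sites of $Q$ are more than $r$ apart. For $z\ne0$, each of the $(rJ)^N$ eligible sites $u$ satisfies $\mathbb P\{u,u+z\in S\}\le q_0^2r^{-2N}$. Hence $\tau(z)\le s/(rJ)^N$, which proves (4.7).

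*Case* (c). Put $\gamma_j=\varphi(2^j)-\varphi(2^{j+1})\geq0$, so that $\varphi(2^k)=\sum_{j\ge k}\gamma_j$. Exchanging the order of summation gives
$$\infty=\sum_{k\ge1}2^{kN/2}\varphi(2^k)\le C\sum_{j\ge1}2^{jN/2}\gamma_j.$$
Consequently
$$\delta:=2s_0\Big/\sum_{j=1}^J2^{jN/2}\gamma_j\longrightarrow0\qquad\text{as }J\to\infty.$$
Let $\Gamma=4^{2s_0+1}$. Choose $J$ so large that $n:=2^J>r$, $\delta\varphi(2)\le1/2$ and $\Gamma^2\delta\le\varepsilon$.

Take $Q=\Lambda_n$. Let $\operatorname{lev}(u,v)$ be the least $j\ge0$ such that $u$ and $v$ lie in the same dyadic subcube of $Q$ of side $2^j$. This is an ultrametric. Define
$$q(u,u)=\frac12,\qquad q(u,v)=\delta\sum_{j=1}^J2^{-jN/2}\gamma_j\mathbb 1_{\{\operatorname{lev}(u,v)\le j\}}\quad(u\ne v).$$
Then $q\le1/2$, and $q$ is a nonincreasing function of $\operatorname{lev}$. Draw a center $c$ uniformly from $Q$. Given $c$, put each $u\in Q$ in $S$ independently with probability $q(u,c)$. All rows of $q$ have the same sum, namely
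$$s=\frac12+\delta\sum_{j=1}^J2^{-jN/2}\gamma_j(2^{jN}-1)\in[s_0,\,2s_0+1].$$
Moreover,
$$n^N\varrho(A)=\sum_{c\in Q}\prod_{v\in A}q(v,c).$$

Since $\prod_v(1-q(v,c))\ge4^{-s}$, condition (4.5) holds. If $|u-i|\ge t$ and $\operatorname{lev}(i,u)\le j$, then $2^j>t$. By Minkowski's inequality, the square root of the sum in (4.6) is therefore at most $\delta\sum_{j:2^j>t}\gamma_j\le\delta\varphi(t)$.

It remains to check (4.4). Let $u\in A$ minimize $\operatorname{lev}(i,u)$, and call the minimum $k$. In the sum for $n^N\varrho(A\cup\{i\})$, the centers with $\operatorname{lev}(i,c)\ge k$ satisfy $q(i,c)\le q(i,u)$. They contribute at most $q(i,u)n^N\varrho(A)$.

If $\operatorname{lev}(i,c)<k$, the ultrametric inequality gives $\operatorname{lev}(v,c)=\operatorname{lev}(v,i)\ge\operatorname{lev}(v,u)$ for all $v\in A$. Hence $q(v,c)\le q(v,u)$ for $v\in A\setminus\{u\}$, while $q(u,c)=q(i,u)=2q(i,u)q(u,u)$. It follows that
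$$\prod_{v\in A}q(v,c)\le2q(i,u)\prod_{v\in A}q(v,u)\le2q(i,u)\,n^N\varrho(A).$$
Multiplying by $q(i,c)$ and summing, we see that these centers contribute at most $2s\,q(i,u)n^N\varrho(A)$. Since $1+2s\le\Gamma$, (4.4) follows. □

**Proof of Theorem 3.2.** *Reductions.* Every compact metric space embeds isometrically in $C[0,1]$, by the Banach–Mazur theorem. We let $\mathcal E$ be the image of the state space of the model and take $\mathcal F_k=\mathcal E$, so Assumption 1 holds. Write $\mathcal N$ for the covering numbers of $\mathcal E$.

Let $\nu=\{e_1\}$ with $e_1=(1,0,\dots,0)$, and put $X_i=Z_{i-e_1}$. Then $X_{(i)}=Z_i$. This shift at most doubles cardinalities and reduces distances by at most one. Since $\varphi>0$, the field $(X_i,Y_i)$ has mixing rate $\varphi$ whenever $(Z_i,Y_i)$ has mixing rate $\varphi(2\,\cdot)$. Our conditions are invariant under dilation, so it suffices to show that the model built from a given $\varphi$ has mixing rate $\varphi$.

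Take $\mathcal S_{\mathbf n}=\mathcal I_{\mathbf n}$. For each model we will give radii $b_k\to0$ with $\mathcal N(b_k/2)/n_k^N\to0$. Setting $b(\mathbf n)=b_k$ when $n_k^N\le\bar n<n_{k+1}^N$ then defines an admissible bandwidth. For $\mathbf n=(n_k+1,n_k,\dots,n_k)$, the rule has training set $\Lambda_{n_k}$ and radius $b_k$. We denote this rule by $g^{(k)}$ and bound its excess risk from below.

*Cases* (a) *and* (d). Use the model (4.3). The variables $\xi$ are independent of everything else, so $\eta\equiv2/3$. Thus Assumption 3 holds, and $L(g)-L^*=\mu\{g=0\}/3$ for every classifier $g$. In case (a), the marks of $i$ depend only on the $\beta_{k,i}$. The $Z_i$ are then independent, so Assumption 2 holds.

Let $\operatorname{dist}(E,E')=t>0$ and $\operatorname{card}E\le\operatorname{card}E'$. Recompute the field on $E$, ignoring the marks of all levels $k$ with $2r_k\ge t$. The result is independent of the original field on $E'$, since the two use disjoint sets of underlying variables. By (4.1), it differs from the original field on $E$ with probability at most
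$$\operatorname{card}(E)\sum_{k:\,2r_k\ge t}h_k\le\operatorname{card}(E)\varphi(t).$$
Hence (3.1) holds with $C=2$.

Put $b_k=4^{1-k}$, which is the distance from an end $x$ to $x|_{k-1}$. The ball $B_{x,b_k}$ consists of the vertex $x|_{k-1}$ and the subtree rooted at $x|_k$. The open balls of radius $b_k/2$ around the vertices of depth at most $k$ cover the space. By (4.2), $\mathcal N(b_k/2)\le2M_k\le8n_k^N/k$.

Write $n=n_k$ and $r=r_k$. Let $\Omega_k$ be the event that exactly one site $u$ of $\{1-r,\dots,n+r\}^N$ has $R_{k,u}\le n^{-N}$, that this site lies in $\Lambda_n$, and that $\xi_{k,u}=0$. Then
$$\mathbb P(\Omega_k)\ge\tfrac13(1-n^{-N})^{(3n)^N}\ge\tfrac13\,4^{-3^N}=:c_N.$$
On $\Omega_k$, every $k$-marked site $i\in\Lambda_n$ has $c_k(i)=u$. This follows from $r=n$ in case (a), and from $\kappa_k=n^{-N}$ in case (d). Also, at least $r^N$ sites $i\in\Lambda_n$ lie within distance $r$ of $u$, and each of them is $k$-marked if $\beta_{k,i}=1$.

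Fix an end $x$. Let $H$ count the $k$-marked sites $i\in\Lambda_n$ with $\zeta_i|_{k-1}=x|_{k-1}$. Let $H'$ count all sites $i\in\Lambda_n$ with $\zeta_i|_k=x|_k$. We exclude three events.

- Given $\Omega_k$, the variable $H$ dominates a binomial variable of mean $r^N\pi_k/M_{k-1}=k^2$. By Chebyshev's inequality, $\mathbb P(\Omega_k\cap\{H\le k^2/2\})\le4/k^2$.
- By (4.2), $\mathbb EH'=n^N/M_k\le k/2$. Hence $\mathbb P\{H'\ge k^2/2\}\le1/k$.
- By (4.1), some site of $\Lambda_n$ has a mark larger than $k$ with probability at most $n^N\sum_{j>k}h_j\le4^{-k}$.

On the remaining part of $\Omega_k$, the ball $B_{x,b_k}$ contains $H$ observations at $x|_{k-1}$, all labeled $0$, and at most $H'<H$ other observations. Therefore $\mathbb P\{g^{(k)}(x)=0\}\ge c_N-o(1)$, uniformly over ends $x$. The ends have $\mu$-measure at least $1-\sum h_k\ge2/3$, so
$$\liminf_{k\to\infty}\mathbb EL(g^{(k)})-L^*\ge2c_N/9>0.$$

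*Cases* (b) *and* (c). Use the model (4.9), for which $L^*=0$. The closed balls of a given radius are the cylinders of a given length, and this length tends to infinity as the radius tends to zero. Assumption 4 thus follows from the martingale convergence theorem.

When the $\sigma$-fields $\mathcal A_k\vee\mathcal A'_k$ are independent, one has $\alpha(\bigvee_k\mathcal A_k,\bigvee_k\mathcal A'_k)\le\sum_k\alpha(\mathcal A_k,\mathcal A'_k)$ (Bradley (2005), Theorem 5.1). Lemma 4.1, applied with $E$ the smaller of the two sets, therefore gives (3.1) with $C=\sum_k2^{-k}=1$.

Next we verify Assumption 2 in case (b). Let $z=j-i\ne0$. By (4.7), and because the $k$th pattern lies in $\Lambda_{n_k}$, we have $\tau_k(z)=0$ unless $n_{k-1}<|z|\le n_k$. So $\Xi^k_i$ and $\Xi^k_j$ are independent for all $k$ with at most one exception.

For the exceptional $k$, (4.7) and (4.8) give $m_k\tau_k(z)\le4^{N+1}$. If $\Xi_i^k=\Xi_j^k=a\ge1$, then either one point of color $a$ covers both sites, or two distinct points of that color cover one site each. Thus
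$$\mathbb P\{\Xi^k_i=\Xi^k_j=a\}\le\frac{\tau_k(z)}{m_k}+\frac1{m_k^2}\le e^2(1+4^{N+1})\,\mathbb P\{\Xi^k_i=a\}^2.$$
The outer inequality also holds for $a=0$, since $\mathbb P\{\Xi_i^k=0\}>1/2$. Multiplying over the coordinates that define a cylinder gives Assumption 2.

Finally, put $b_k=3\cdot4^{-k-1}$. Both the closed balls of radius $b_k$ and the open balls of radius $b_k/2$ are the cylinders of length $k$. By (4.8), $\mathcal N(b_k/2)=M_k=o(n_k^N)$.

The mean number of Poisson points of level $k$ that cover some site of $\Lambda_{n_k}$ is at most $(2n_k)^N/s_k\le m_k/2$. On average, therefore, at least $m_k/2$ of the colors $1,\dots,m_k$ are absent from $(\Xi^k_i)_{i\in\Lambda_{n_k}}$. If $x_k$ is such a color, then $B_{x,b_k}$ contains no observation, and $g^{(k)}(x)=0$. Each color has probability $1/(em_k)$, and the true label is always $1$. Hence
$$\mathbb EL(g^{(k)})-L^*\ge\frac1{2e}\qquad\text{for every }k.\qquad\square$$
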